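\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}
\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\NN{\mathcal{N}}

\title[Conic representation of ordered median problems]{A short proof of the
conic representation of continuous multifacility ordered median location problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Blanco, Puerto and
El-Haj Ben-Ali that represents convex multifacility ordered median problems, in
any dimension and under any $\ell_{r/s}$-norm, as strictly feasible semidefinite
programs of size logarithmic in $r$. The main step writes $y^r\le\varsigma^su^{r-s}$
as a cycle of $2\times2$ matrix inequalities, given by one formula for all
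exponents and verified by one telescoping product. The mixed integer formulation
of the single allocation problem follows from the same tools.
\end{abstract}

\maketitle

\section{Introduction}

Ordered median objectives give Location Analysis a common language for the
median, center and $k$-centrum criteria: the distances to the demand points are
sorted, and each is charged according to its rank \cite{NP05}. When several
facilities may be placed anywhere in $\R^d$ and distances are measured with an
$\ell_\tau$-norm, both the sorting and the norm must be rewritten before a conic
solver can be used.
\medskip

Blanco, Puerto and El-Haj Ben-Ali did this for every rational $\tau=r/s\ge1$.
Their representation theorem \cite[Theorem 5]{BPE} turns the multiple allocation
problem into a semidefinite program that satisfies Slater's condition and whose
size is logarithmic in $r$. Their proof treats the sorting through total
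unimodularity and linear programming duality. For the size bound it calls on
\cite[Lemma 3]{BPE14}, which expresses
\begin{equation}\label{power}
y^r\le\varsigma^su^{r-s},\qquad y,\varsigma,u\ge0,
\end{equation}
by $O(\log r)$ quadratic constraints. Most of the work lies in that lemma. The
inequality is padded to $y^{2^m}\le\varsigma^su^{r-s}y^{2^m-r}$, and the carries
in the binary addition of the three exponents are classified over several pages.
\medskip

Other logarithmic representations of \eqref{power} are known. Krokhmal and
Soberanis \cite{KS10} obtain one from the tower of variables of Ben-Tal and
Nemirovski \cite{BTN01}. Sagnol \cite{Sag13} and Fawzi and Saunderson \cite{FS17}
cover matrix arguments too; the latter compose a construction for dyadic
denominators with another for dyadic numerators. The most economical method is
that of Morenko, Vinel, Yu and Krokhmal \cite{MVYK13}. It starts from the padded
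inequality and repeatedly finds two odd exponents, compares them and updates the
triple. Wang \cite{Wang24} showed that it needs $\lceil\log_2r\rceil$ constraints
of the form $a^2\le bc$ and that this number is optimal; see also \cite{BM24}.
\medskip

In this paper we replace these procedures by a formula. We measure everything in
units of $y$, so that $y$ is a neutral factor which can stand in for every zero
digit of $s$ and of $r-s$. The $h$-th pair of constraints then depends only on the
$h$-th digits of these two numbers. There is no third exponent to follow, no carry,
no tree to prune and no recursion on exponents, and the same computation gives
strict feasibility. The sorting is handled by writing down the dual variables, so
no duality theorem is needed either.

We prove \cite[Theorem 5]{BPE} for all the data allowed there. Two details of its
printed statement need correction: the minimum may be only an infimum when a
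weight vanishes, and the count of linear inequalities fails for $\tau=1$. Remarks
\ref{r:zero} and \ref{r:count} give counterexamples. We also derive the mixed
integer formulation \cite[Theorem 7]{BPE}. The moment relaxations of \cite{BPE},
which apply general convergence theorems to that formulation, are not treated here.

\section{Preliminaries}\label{s:prelim}

This section proves the three facts that we shall use. Throughout, $r\ge s\ge1$
are integers, $\tau=r/s$, logarithms are in base $2$, $m=\lceil\log r\rceil$ and
$0^0=1$. The entries of $u\in\R^n$ in nonincreasing order are
$u_{(1)},\dots,u_{(n)}$. The linear matrix inequality (LMI)
$\left(\begin{smallmatrix}b&a\\a&c\end{smallmatrix}\right)\succeq0$ says that
$b,c\ge0$ and $a^2\le bc$, so it is also a second order cone constraint. A problem
satisfies \emph{Slater's condition} if, at some feasible point, all its scalar
inequalities are strict and all its LMIs are positive definite.

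We begin with \eqref{power}. For $r>s$, take the binary expansions
$s=\sum_{h=0}^{m-1}\alpha_h2^h$ and $r-s=\sum_{h=0}^{m-1}\beta_h2^h$, and put
\[
A_h=\alpha_h\varsigma+(1-\alpha_h)y,\qquad B_h=\beta_hu+(1-\beta_h)y.
\]

\begin{lemma}\label{l:cycle}
Let $r>s$. Real numbers $y,\varsigma,u$ satisfy \eqref{power} if and only if there
are $c_0,\dots,c_{m-1}$ and $g_1,\dots,g_{m-1}$ such that, with $g_0=g_m=y$,
\begin{equation}\label{cycle}
\begin{pmatrix}A_h&c_h\\c_h&B_h\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}g_h&g_{h+1}\\g_{h+1}&c_h\end{pmatrix}\succeq0,
\qquad h=0,\dots,m-1.
\end{equation}
If all the inequalities in \eqref{power} are strict, these matrices can be made
positive definite.
\end{lemma}

\begin{proof}
Each of $y,\varsigma,u$ lies on a diagonal in \eqref{cycle}, so we may assume that
they are nonnegative. If $y=0$, both conditions hold (take $c=g=0$). Otherwise
scale so that $y=1$. Then
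\[
P:=\varsigma^su^{r-s}=\prod_{h=0}^{m-1}(A_hB_h)^{2^h},
\]
and \eqref{power} says that $P\ge1$. From \eqref{cycle} we get
$g_{h+1}^4\le g_h^2A_hB_h$, that is,
\begin{equation}\label{tele}
g_{h+1}^{2^{h+2}}\le g_h^{2^{h+1}}(A_hB_h)^{2^h}.
\end{equation}
Since $g_0=g_m=1$, these inequalities telescope to $1\le P$.

Conversely, let $P\ge1$. For $\kappa\in[0,1]$, start from $g_0=1$ and set
$c_h=\kappa\sqrt{A_hB_h}$ and $g_{h+1}=\kappa\sqrt{g_hc_h}$. At $\kappa=0$ we get
$g_m=0$. At $\kappa=1$ equality holds in \eqref{tele}, so $g_m^{2^{m+1}}=P\ge1$.
By continuity $g_m=1$ for some $\kappa\in(0,1]$, and this solves \eqref{cycle}. If
$P>1$ then $\kappa<1$, and every matrix is positive definite.
\end{proof}

Chains of square roots governed by binary digits are known for dyadic exponents
\cite[Proposition 1]{FS17} and for one special digit pattern
\cite[system (24)]{BPE14}. Using $y$ as a factor on both sides is the idea behind
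padding, and scanning two exponents together is borrowed from simultaneous
exponentiation \cite{Str64}. We have not found the cycle \eqref{cycle}, valid for
all $r>s$, in the literature.

The passage from norms to \eqref{power} is standard \cite[Lecture 3]{BTN01}. Given
$b\in\R^d$, $u\in\R$ and $\omega\ge0$, let $\NN(b,u,\omega)$ be the following
system in $y,\varsigma\in\R^d$:
\begin{equation}\label{N}
-y_k\le b_k\le y_k,\quad \varsigma_k\ge0,\quad y_k^r\le\varsigma_k^su^{r-s}
\quad(k=1,\dots,d),\qquad \omega^\tau\sum_{k=1}^d\varsigma_k\le u.
\end{equation}
It forces $y\ge0$ and $u\ge0$.

\begin{lemma}\label{l:norm}
If $\NN(b,u,\omega)$ has a solution, then $\omega\|b\|_\tau\le u$. The converse
holds if $\omega>0$. For any $\omega\ge0$, if $\omega\|b\|_\tau<u$ then there is a
solution with all inequalities strict.
\end{lemma}

\begin{proof}
The power constraint reads $y_k^\tau\le\varsigma_ku^{\tau-1}$, so a solution gives
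$(\omega\|b\|_\tau)^\tau\le\omega^\tau\sum_k\varsigma_ku^{\tau-1}\le u^\tau$.
Conversely, for $u>0$ put $y_k=|b_k|+\eta$ and
$\varsigma_k=y_k^\tau u^{1-\tau}+\eta$. If $\omega\|b\|_\tau\le u$, this is a
solution for $\eta=0$. If $\omega\|b\|_\tau<u$, it is a strict solution for small
$\eta>0$. In the remaining case $u=0<\omega$ we have $b=0$, and we take
$y=\varsigma=0$.
\end{proof}

For the sorting we use the dual solution of the northwest corner rule for Monge
costs \cite{Hof63}. Formulas for general transportation problems, with an
application to discrete ordered medians, are given in \cite{NPRT26}.

\begin{lemma}\label{l:sort}
Let $\lambda_1\ge\dots\ge\lambda_n$ and $u\in\R^n$. There are $v,w\in\R^n$ with
$v_i+w_\ell\ge\lambda_\ell u_i$ for all $i,\ell$ and
$\sum_iv_i+\sum_\ell w_\ell=\sum_\ell\lambda_\ell u_{(\ell)}$.
\end{lemma}

\begin{proof}
Relabel so that $u_1\ge\dots\ge u_n$. Choose $v$ with
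$v_i-v_{i+1}=\lambda_i(u_i-u_{i+1})$ and put $w_\ell=\lambda_\ell u_\ell-v_\ell$,
which gives the required sum. For fixed $\ell$, the slack
$e_i=v_i+w_\ell-\lambda_\ell u_i$ satisfies
$e_i-e_{i+1}=(\lambda_i-\lambda_\ell)(u_i-u_{i+1})$. Hence
$e_1\ge\dots\ge e_\ell=0\le\dots\le e_n$.
\end{proof}

\section{The multiple allocation ordered median problem}\label{s:multi}

In this model every new facility serves every demand point. The data are points
$a_1,\dots,a_n\in\R^d$, weights $\omega_i\ge0$ and $\mu_{jj'}\ge0$, and rank
weights $\lambda_{1j}\ge\dots\ge\lambda_{nj}\ge0$. Unless restricted, $i,\ell$
range over $\{1,\dots,n\}$ and $j,j'$ over $\{1,\dots,p\}$. Writing
$d_i(x_j)=\omega_i\|x_j-a_i\|_\tau$, one minimizes over $x_1,\dots,x_p\in\R^d$ the
function
\[
f(x)=\sum_j\sum_\ell\lambda_{\ell j}\,d_{(\ell)}(x_j)
+\sum_{j<j'}\mu_{jj'}\|x_j-x_{j'}\|_\tau .
\]
With the notation \eqref{N}, the formulation of \cite[Theorem 5]{BPE} is
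\begin{equation}\label{P}\tag{P}
\begin{aligned}
\min\quad&F=\sum_{i,j}v_{ij}+\sum_{\ell,j}w_{\ell j}+\sum_{j<j'}t_{jj'}\\
\text{s.t.}\quad&v_{ij}+w_{\ell j}\ge\lambda_{\ell j}u_{ij}&&\forall\, i,\ell,j,\\
&(y_{ij},\varsigma_{ij})\text{ solves }\NN(x_j-a_i,\,u_{ij},\,\omega_i)&&\forall\, i,j,\\
&(z_{jj'},\xi_{jj'})\text{ solves }\NN(x_j-x_{j'},\,t_{jj'},\,\mu_{jj'})&&\forall\, j,j'.
\end{aligned}
\end{equation}
We call its first $n^2p$ constraints the \emph{sorting rows}. A program
\emph{represents} \eqref{P} if it has the objective $F$ and its feasible set has
the same projection onto $(x,u,t,v,w)$.

\begin{theorem}\label{t:main}
For any data as above, the following hold.
\begin{enumerate}
\item[(a)] Problem \eqref{P} is equivalent to minimizing $f$: for each $x$, the
infimum of $F$ over the other variables is $f(x)$. It is attained if all
$\omega_i$ and all $\mu_{jj'}$ with $j<j'$ are positive.
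\item[(b)] Problem \eqref{P} satisfies Slater's condition.
\item[(c)] Problem \eqref{P} is represented by a semidefinite program that
satisfies Slater's condition and has $(np+p^2)(2d+1)+n^2p$ linear inequalities and
\[
2(p^2d+npd)\lceil\log r\rceil\le4(p^2d+npd)\log r
\]
LMIs of order two. If $\tau>1$ and one LMI may have larger order, then
$(np+p^2)(2d+1)$ linear inequalities suffice, with the same number of LMIs.
\end{enumerate}
\end{theorem}

In (c), as in \cite{BPE}, the fraction $r/s$ is in lowest terms, so $\tau=1$ means
$r=1$.

\begin{proof}
Take a feasible point and fix $j$. Let $\sigma$ be a permutation with
$d_{\sigma(\ell)}(x_j)=d_{(\ell)}(x_j)$ for all $\ell$. Adding the sorting rows with
$i=\sigma(\ell)$ and using Lemma \ref{l:norm}, we get
\[
\sum_iv_{ij}+\sum_\ell w_{\ell j}\ge\sum_\ell\lambda_{\ell j}u_{\sigma(\ell)j}
\ge\sum_\ell\lambda_{\ell j}\,d_{(\ell)}(x_j).
\]
The same lemma gives $t_{jj'}\ge\mu_{jj'}\|x_j-x_{j'}\|_\tau$. Hence $F\ge f(x)$.

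Now fix any $x$ and $\varepsilon>0$, and put
\[
u_{ij}=d_i(x_j)+\varepsilon,\qquad
t_{jj'}=\mu_{jj'}\|x_j-x_{j'}\|_\tau+\varepsilon.
\]
Solve the systems $\NN$ strictly by Lemma \ref{l:norm}. For each $j$ take
$v_{\cdot j},w_{\cdot j}$ from Lemma \ref{l:sort}, and add $\varepsilon$ to every
$v_{ij}$. All constraints are then strict, and
$F=f(x)+\varepsilon\big(\sum_{\ell,j}\lambda_{\ell j}+np+\binom p2\big)$. If the
weights are positive, the construction is still feasible with $\varepsilon=0$,
provided that we keep $t_{jj'}$ large for the cost-free pairs $j\ge j'$. This
proves (a) and (b).

For (c), note that \eqref{P} contains $np+p^2$ systems \eqref{N}. If $\tau>1$,
replace the constraints $\varsigma_k\ge0$ and $y_k^r\le\varsigma_k^su^{r-s}$ by a
copy of \eqref{cycle}, for each $k$ in each system. By Lemma \ref{l:cycle} this
represents \eqref{P} and preserves Slater's condition. If $\tau=1$, the power
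constraint is $y_k\le\varsigma_k$, and we obtain the same effect by substituting
$\varsigma_k=y_k$ and deleting those two constraints. Either way, each system now
has $2d+1$ linear inequalities and $2dm$ LMIs, where $m\le2\log r$. Only the
sorting rows remain to be counted. If $\tau>1$, they can be appended to one of the
LMIs as a diagonal block.
\end{proof}

The next two remarks show that the differences from the printed statement cannot
be avoided.

\begin{remark}\label{r:zero}
With a zero weight, \eqref{P} may have no optimal solution. Let $\tau>1$, $d=1$,
$(a_1,a_2,a_3)=(0,1,4)$, $\omega_i=1$, $p=2$, $\lambda_{\cdot1}=(1,1,1)$,
$\lambda_{\cdot2}=(1,0,0)$ and $\mu_{12}=0$. The only minimizer of $f$ is
$x=(1,2)$. Since $F\ge f(x)+t_{12}$, an optimal solution would have this $x$ and
$t_{12}=0$. But $t_{12}=0$ forces $z_{12}=0$, and so $x_1=x_2$. Attainment is
restored by replacing each system $\NN(b,u,0)$ with $u\ge0$.
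\end{remark}

\begin{remark}\label{r:count}
The number of linear inequalities printed in \cite{BPE} is $(np+p^2)(2d+1)+p^2$.
Theorem \ref{t:main}(c) meets this bound for $\tau>1$. The last term appears,
however, to be a misprint for $n^2p$ (compare \cite[Theorem 6]{BPE14}), and for
$\tau=1$, where no LMI is allowed, the printed bound is false.

To see this we count faces, as in \cite{Goe15}. Let $r=p=d=1$ and let the rank
weights be distinct. The projection of \eqref{P} onto $(x,u,t,v,w)$ is a
polyhedron. For a permutation $\sigma$, let $\Phi_\sigma$ be its face on which the
sorting rows with $i=\sigma(\ell)$ are tight. Applied to large values
$u_{\sigma(1)}>\dots>u_{\sigma(n)}$, Lemma \ref{l:sort} gives a point of
$\Phi_\sigma$. This point lies in no other $\Phi_\pi$, because
$\sum_\ell\lambda_\ell u_{\pi(\ell)}<\sum_\ell\lambda_\ell u_{\sigma(\ell)}$ for
$\pi\ne\sigma$. So there are at least $n!$ nonempty faces. A polyhedron defined by
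$3n+4$ inequalities has at most $2^{3n+4}$ nonempty faces, and so does each of its
projections. For $n=30$ this is less than $n!$.
\end{remark}

\begin{ex}
For $\tau=7/5$ we have $m=3$, $s=(101)_2$ and $r-s=(010)_2$. In nonnegative
variables, \eqref{cycle} reads
\[
c_0^2\le\varsigma y,\quad c_1^2\le yu,\quad c_2^2\le\varsigma y,\qquad
g_1^2\le yc_0,\quad g_2^2\le g_1c_1,\quad y^2\le g_2c_2.
\]
These give $y^{16}\le\varsigma^5u^2y^9$, that is, $y^7\le\varsigma^5u^2$. Here
$c_0$ and $c_2$ can be identified. In general, equal pairs $(A_h,B_h)$ can share
their variable $c_h$, and for the pair $(y,y)$ one can take $c_h=y$. Only three
other pairs exist, so $m+3$ LMIs always suffice. This is within three of the
optimum in \cite{Wang24}.
\end{ex}

\section{The single allocation ordered median problem}\label{s:single}

We now let each demand point use only its nearest facility. The facilities lie in
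a nonempty compact set $\K\subset\R^d$ given by polynomial inequalities, and the
weights $\lambda_1,\dots,\lambda_n\ge0$ need not be monotone. With
$\delta_i(x)=\min_j\|x_j-a_i\|_\tau$, the problem is
\[
\rho_\lambda=\min_{x\in\K^p}\ \sum_\ell\lambda_\ell\,\delta_{(\ell)}(x).
\]
Let $UB_i$ be an upper bound for $\|\cdot-a_i\|_\tau$ on $\K$. The mixed integer
formulation of \cite{BPE} is
\begin{equation}\label{M}\tag{M}
\begin{aligned}
\min\quad&\sum_\ell\lambda_\ell\theta_\ell\\
\text{s.t.}\quad&t_i\le\theta_\ell+UB_i(1-w_{i\ell}),\qquad
u_{ij}\le t_i+UB_i(1-z_{ij})&&\forall\,i,\ell,j,\\
&(v_{ij},\zeta_{ij})\text{ solves }\NN(x_j-a_i,\,u_{ij},\,1)&&\forall\,i,j,\\
&\textstyle\sum_jz_{ij}=1,\qquad\sum_\ell w_{i\ell}=\sum_\ell w_{\ell i}=1&&\forall\,i,\\
&\theta_1\ge\dots\ge\theta_n,\quad\theta,t,u,v\ge0,\quad z,w\text{ binary},\quad x\in\K^p.
\end{aligned}
\end{equation}
Its continuous relaxation asks only that $z,w\ge0$; the upper bounds follow from
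the equations. By Lemma \ref{l:cycle}, \eqref{M} is a mixed integer second order
cone program, apart from the constraints that define $\K$.

\begin{theorem}\label{t:single}
The $x$-components of the feasible points of \eqref{M} are exactly the points of
$\K^p$. For each of them, the minimum of the objective over the other variables is
$\sum_\ell\lambda_\ell\delta_{(\ell)}(x)$, so \eqref{M} has optimal value
$\rho_\lambda$. If $\K$ satisfies Slater's condition, so does the continuous
relaxation of \eqref{M}.
\end{theorem}

\begin{proof}
At a feasible point, the index $j$ with $z_{ij}=1$ gives
$\delta_i(x)\le u_{ij}\le t_i$ by Lemma \ref{l:norm}. The permutation $\sigma$ with
$w_{\sigma(\ell)\ell}=1$ then gives $\delta_{\sigma(\ell)}(x)\le\theta_\ell$. As
$\theta$ is nonincreasing, at least $n-\ell+1$ of the numbers $\delta_i(x)$ are at
most $\theta_\ell$. Thus $\delta_{(\ell)}(x)\le\theta_\ell$ for all $\ell$.

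Equality can be reached for every $x\in\K^p$. Put $u_{ij}=\|x_j-a_i\|_\tau$,
$t_i=\delta_i(x)$ and $\theta_\ell=\delta_{(\ell)}(x)$. Let $z$ select a nearest
facility for each $i$, let $w$ sort $t$, and take $v,\zeta$ from Lemma
\ref{l:norm}. The constraints whose binary variable is zero hold because
$t_i\le u_{ij}\le UB_i$.

For Slater's condition, place every $x_j$ at a Slater point of $\K$ and choose
$U>\max_iUB_i$. Put $z_{ij}=1/p$, $w_{i\ell}=1/n$, $u_{ij}=U$, $t_i=U+1$ and
$\theta_\ell=U+2+n-\ell$, and solve the systems $\NN$ strictly by Lemma
\ref{l:norm}.
\end{proof}

\section{Conclusions}

Both conic formulations of \cite{BPE} can be verified by exhibiting their auxiliary
variables, with no appeal to integrality of polyhedra or to duality. The
logarithmic size bound, which was the laborious part, reduces to the cycle
\eqref{cycle} and the telescoping inequality \eqref{tele}. The cycle is read
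directly from the digits of $s$ and $r-s$, and it costs at most three more cones
per power constraint than the optimal recursive construction.

\end{document}
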